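# Computational Hardness of Private Coresets in Every Non-Euclidean Schatten Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi, Guzmán, Kamath, Knop, Kumar and Manurangsi showed that, if one-way functions exist, differentially private coresets for 3-means are hard to compute with constant error in $\ell_\infty$. Their Euclidean bound vanishes with the dimension. We show that dimension-independent hardness persists arbitrarily close to Euclidean space, even for a single center.

Our data points are matrices in the unit ball of the Schatten $p$-norm. Assuming one-way functions, for every $p\in[1,\infty]\setminus\{2\}$ and every fixed $k\ge1$, the least error (multiplicative plus additive) of a polynomial-time private coreset is
$$\Theta\big(|1-2/p|\big).$$
This holds for both $k$-means and $k$-median, with absolute implied constants. The matching algorithm has purely additive error. For $k$-means in the trace norm, we rule out a factor $1\pm\alpha$ for every $\alpha<1/7$ when the additive error is a small enough constant.

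## 1 Introduction

Differential privacy (DP) [DMNS06] limits what the output of a computation can reveal about any one record. For clustering, a convenient output is a *coreset*: a synthetic dataset on which every choice of $k$ centers has nearly its true cost, up to a factor $1\pm\alpha$ and an additive term $\beta$. Private coresets with small error exist [FFKN09], so the issue is how quickly they can be found.

Ghazi et al. [GGK+26] gave the first negative results. Assuming one-way functions, they ruled out polynomial-time private coresets for 3-means with some constant $\alpha,\beta$ in $\ell_\infty^d$, and with $\alpha,\beta=\Theta(1/d^2)$ in $\ell_2^d$. They asked about a dimension-independent Euclidean bound, fewer centers, $k$-median, and other metrics.

Their constant gap uses a special feature of $\ell_\infty$: one coordinate can decide a distance, so one query can check one clause. In a nearly Euclidean norm a typical coordinate is invisible. This suggests the following question.

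> *How close to Euclidean can a norm be while private coresets remain hard at a dimension-independent error, and how fast must that error vanish?*

We answer it for the Schatten norms, the $\ell_p$-norms of the singular values of a matrix. They include the trace norm ($p=1$), the Frobenius norm ($p=2$, which is Euclidean) and the operator norm ($p=\infty$).

### 1.1 Our Contributions

Put $\theta_p=|1-2/p|$. Coreset estimators are defined in Section 2.3, following [GGK+26].

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $p\in[1,\infty]\setminus\{2\}$, $k\ge1$ and $\varepsilon>0$, and consider $k$-means or $k$-median in the unit ball of the Schatten $p$-norm.*

*(a) If one-way functions exist, there is no polynomial-time $(\varepsilon,n^{-\omega(1)})$-DP coreset estimator with $\alpha=\beta=c\,\theta_p$.*

*(b) There is a polynomial-time $\varepsilon$-DP coreset estimator with $\alpha=0$ and $\beta=33\,\theta_p$.*

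Part (a) is the main result. Part (b) has content only for $p$ near 2, where it shows that (a) has the right order. The method also gives two explicit bounds (Corollary 5), again for every $k\ge 1$ and assuming one-way functions.

- **Hardness in the trace norm:** For $k$-means, the problem is hard whenever $7\alpha+\frac92\beta<1$.
- **Hardness in nearly Euclidean norms:** For every $\lambda\in(0,1)$ there is an explicit norm, lying between $1-\lambda$ and $1$ times the Euclidean norm in every dimension, for which $\alpha=\beta=\lambda/60$ is hard.

Both bounds hold even if the coreset is weighted and may leave the unit ball.

For $p<\infty$ these results cannot be obtained by embedding $\ell_\infty$. The Schatten classes then have finite cotype [TJ74], so they do not contain $\ell_\infty^d$ with bounded distortion.

### 1.2 Technical Overview

Each record is an assignment that nearly satisfies a public system of three-variable parity equations. We write it, with repetitions, on the diagonal of a matrix $X$. One center $C$ tests all equations at once, because it is a direct sum of signed 3-cycles placed on random copies of the variables. On a satisfied equation, $X-C$ has singular values $(0,\sqrt3,\sqrt3)$ and $X+C$ has singular values $(2,1,1)$. Unless $p\in\{2,4\}$, these triples have different $\ell_p$-norms. For the other finite $p$, the coreset must therefore contain a matrix $Y$ that distinguishes $C$ from $-C$.

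The difficulty is that $Y$ is arbitrary. It may be dense or have huge singular values, and rounding its entries need not produce a useful assignment. We decode from a *resolvent* instead. Flip the signs of the cycles one at a time. The effect of one flip on the spectrum is a function of a $6\times6$ submatrix of the resolvent. Since the copies are random, this submatrix nearly splits into three blocks, one per variable. The effect is then a combination of biases of fractional assignments, and we can compute those assignments. If any of them has noticeable bias, we can forge a signature.

Near $p=4$, and at $p=\infty$, we use separate arguments that exploit the unit ball. The algorithm transports the problem to the Frobenius norm through the Mazur map.

### 1.3 Related Work

The closest work is [GGK+26]. Like it, we build on the use of signatures by Dwork et al. [DNR+09] and of PCPs by Ullman and Vadhan [UV20]. We need Håstad's parity PCP [Hås01] with an efficient decoder, which Appendix A derives by known methods.

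Blocks whose spectrum detects a parity, placed along a random hypermatching, appear in the streaming lower bounds of Li and Woodruff [LW16], which build on [VY11, BS15]. Those bounds concern space, and do not involve decoding an arbitrary matrix. Our decoder is motivated by the theorem of Au et al. [ACD+21] that permutation-invariant random matrices are asymptotically free over the diagonal, although we do not use that theorem. Replacement arguments with resolvents are standard in random matrix theory [Cha06].

The ingredients of the algorithm are known. Lemma 11 is an interpolation estimate in the style of Kalton and Ostrovskii [KO99]. Lemma 12 is a routine private version of dimension reduction by principal components [FSS20, SW18]; see also [BSV21].

## 2 Preliminaries

For a real $N\times N$ matrix $X$ with singular values $\sigma_1\ge\dots\ge\sigma_N$, let
$$\|X\|_p=\Big(\tfrac1N\sum_i\sigma_i^p\Big)^{1/p},\qquad \|X\|_\infty=\sigma_1 .$$
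The factor $1/N$ only rescales the unit ball.

More generally, consider a family of matrix norms, one for each $N$, that depend only on the singular values. Such norms are monotone in the singular values. Let $\varphi(h)$ be the supremum, over all $N$, of the norm of an orthogonal projection of rank at most $hN$. Call the family *regular* if
$$\|I\|=1,\qquad \|X\oplus\dots\oplus X\|=\|X\|,\qquad \lim_{h\to0}\varphi(h)=0 .$$
Then $\|X\|\le\|X\|_\infty$. The Schatten norms with $p<\infty$ are regular.

### 2.1 Differential Privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$$
for every event $S$ and all $n$-record datasets $D,D'$ that differ in one record. Below, *private* means that $\varepsilon$ is a constant and $\delta=n^{-\omega(1)}$. *Efficient* means randomized polynomial time, with rational outputs.

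### 2.2 Parity Systems

A *parity system* $\Psi$ on a variable set $V$ is a list of $M$ equations $e=(v_1,v_2,v_3,b)\in V^3\times\{\pm1\}$, in which every variable occurs. For $f_1,f_2,f_3\in[-1,1]^V$, let
$$\operatorname{bias}(f_1,f_2,f_3)=\mathbb E_{e}\big[b\,f_1(v_1)f_2(v_2)f_3(v_3)\big].$$
We write $\operatorname{bias}(x)=\operatorname{bias}(x,x,x)$. An *$\eta$-solution* is a triple whose bias has absolute value at least $\eta$.

**Lemma 2.** *Assume one-way functions exist, and fix $\eta>0$ and $\nu\in\mathbb N$. No efficient private algorithm does the following for all large $M$: given a public system $\Psi$ with $M$ equations and a dataset of $n=M^\nu$ assignments in $\{\pm1\}^V$, each of bias at least $1-\eta$, output an $\eta$-solution with probability at least $1/2$.*

The proof is in Appendix A.

### 2.3 Coreset Estimation

Fix $z=2$ ($k$-means) or $z=1$ ($k$-median). For a dataset $D$ and a tuple $\mathcal C$ of centers, let $\operatorname{cost}_{\mathcal C}(D)=\mathbb E_{X\sim D}\min_{C\in\mathcal C}\|X-C\|^z$.

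**Definition 3.** Let $D,\tilde D$ be datasets in the unit ball. We call $\tilde D$ a *$(k,\alpha,\beta)$-coreset* of $D$ if, for every $k$-tuple $\mathcal C$ in the unit ball,
$$|\operatorname{cost}_{\mathcal C}(\tilde D)-\operatorname{cost}_{\mathcal C}(D)|\le\alpha\operatorname{cost}_{\mathcal C}(D)+\beta .$$
A *$(k,\alpha,\beta)$-estimator* outputs such a coreset with probability at least $2/3$, for every $N$ and every dataset whose size exceeds some fixed polynomial in $N$.

Costs are at most 4, so a coreset has error at most $4\alpha+\beta$ on every query. Centers may repeat, so it suffices to prove hardness for $k=1$.

Each of our reductions maps every assignment separately to a diagonal sign matrix of size $N=\operatorname{poly}(M)$, runs the estimator, and post-processes the result. It is therefore private, and $n=M^\nu$ records suffice for a suitable $\nu$. Terms $o(1)$ tend to zero as $M\to\infty$, uniformly over systems, datasets and output matrices.

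## 3 Hardness in Regular Norms

For a regular norm, put
$$A_-=\|\operatorname{diag}(0,\sqrt3,\sqrt3)\|,\qquad A_+=\|\operatorname{diag}(2,1,1)\| .$$

**Theorem 4.** *Assume one-way functions exist. Fix a regular norm and constants $\alpha,\beta\ge0$ with*
$$\alpha\,(A_+^z+A_-^z)+2\beta<|A_+^z-A_-^z| .$$
*Then there is no efficient private $(1,\alpha,\beta)$-estimator. This holds even if the output may consist of arbitrary matrices $Y$ with weights $w_Y\ge0$, its cost being $\sum_Yw_Y\|Y-C\|^z$.*

**Corollary 5.** *Assume one-way functions exist. Theorem 1(a) holds for $p\in[1,3]\cup[5,\infty)$, $p\ne2$. Moreover, no efficient private estimator exists*

1. *for $k$-means in the trace norm, when $7\alpha+\frac92\beta<1$;*
2. *for either objective in the norm $(1-\lambda)\|X\|_2+\lambda\|X\|_1$, when $\lambda\in(0,1)$ and $\alpha=\beta=\lambda/60$.*

*Proof.* In the Schatten $p$-norm,
$$3(A_+^p-A_-^p)=2^p+2-2\cdot3^{p/2}.$$
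This vanishes at $p=2$ and $p=4$. A nonzero combination of three real exponentials has at most two real zeros, counted with multiplicity. So both zeros are simple and there are no others. Also $A_+-A_-\to2-\sqrt3$ as $p\to\infty$. By continuity, $|A_+-A_-|=\Omega(\theta_p)$ uniformly on the stated range.

Since $A_\pm\in[1,2]$, Theorem 4 applies whenever $8\alpha+2\beta<|A_+-A_-|$. This proves the first assertion.

For item 1, $A_-^2=12/9$ and $A_+^2=16/9$. For item 2, $A_+-A_-=\lambda(4-2\sqrt3)/3>\lambda/6$. That norm lies between $(1-\lambda)\|X\|_2$ and $\|X\|_2$, because $\|X\|_1\le\|X\|_2$. ∎

**Proof of Theorem 4.** Let $\Psi$ have $M$ equations.

*The records.* For $v\in V$ and $s\in[3]$, create a *cloud* $U_{v,s}$ containing $M^4$ *sites* for each equation whose $s$th variable is $v$. The $N=3M^5$ sites index rows and columns. An assignment $x$ becomes the diagonal matrix $X$ with entry $x_v$ on every site of $U_{v,s}$.

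*The center.* Let $T=M^5-2M^4$, and draw equations $e_1,\dots,e_T$ independently and uniformly from the list. Give each $t$ three sites $u_{t,s}\in U_{v_s(e_t),s}$, uniformly subject to all chosen sites being distinct. Let $P$ be the $3\times3$ cyclic shift, and let the *block* $B_t$ equal $b(e_t)P$ on these sites and zero elsewhere. If some equation is drawn more than $M^4$ times, set all $B_t=0$ instead. Put $C=\sum_tB_t$. Then $\|C\|\le\|C\|_\infty\le1$.

Call a collection of draws *balanced* if no equation occurs more than $M^4-M^3$ times. Each count has mean $M^4-2M^3$ and variance at most $M^4$. By Chebyshev's inequality and a union bound, the draws are balanced with probability at least $1-1/M$.

The first claim says that the records distinguish $C$ from $-C$.

**Claim 6.** *If $\operatorname{bias}(x)\ge1-\eta$, then $\big|\mathbb E_C\|X\pm C\|^z-A_\pm^z\big|\le8\varphi(\eta)+o(1)$.*

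*Proof.* On the sites of one block, $X\pm C=X(I\pm W)$, where $W=bXP$ is orthogonal with characteristic polynomial $\lambda^3-b\,x_{v_1}x_{v_2}x_{v_3}$. If the equation is satisfied, the eigenvalues of $W$ are the cube roots of unity. The singular values are then $(2,1,1)$ for $X+C$ and $(0,\sqrt3,\sqrt3)$ for $X-C$.

At most an $\eta/2$ fraction of the equations is violated. So, with probability $1-o(1)$, all but $\eta N$ sites lie in satisfied blocks. All singular values lie in $[0,2]$, and hence $\|X\pm C\|$ is then within $2\varphi(\eta)$ of $A_\pm$. ∎

The second claim is the decoder. For a matrix $Z$, let
$$\widehat Z=\begin{pmatrix}0&Z\\Z^{\mathsf T}&0\end{pmatrix}.$$
Its eigenvalues are $\pm\sigma_i(Z)$, and each site owns two of its indices. For rational $a$ and $R>0$, define
$$F_a(Z)=\operatorname{tr}\arctan\big(R(\widehat Z-aI)\big).$$

**Claim 7.** *For all $a,R$ and $\xi>0$ there are $\eta>0$ and an efficient algorithm such that, for large $M$ and every rational matrix $Y$, at least one of the following holds:*

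- *on input $(\Psi,Y)$, the algorithm finds an $\eta$-solution with probability at least $9/10$;*
- $\mathbb E_C|F_a(Y+C)-F_a(Y-C)|\le\xi N$.

*Proof.* **The effect of one block.** Let $H$ be real symmetric, and let $K$ be real symmetric and supported on six indices. Let $\Gamma$ be the restriction of $(H-\mathrm iI)^{-1}$ to those indices. We have
$$\tfrac{d}{dr}\operatorname{tr}\arctan(H+rK)=\operatorname{Im}\operatorname{tr}\big[K(H+rK-\mathrm iI)^{-1}\big].\tag{1}$$
By the resolvent identity, the restriction $\Gamma_r$ of $(H+rK-\mathrm iI)^{-1}$ satisfies $(I+r\Gamma K)\Gamma_r=\Gamma$.

The numbers $1/(\lambda-\mathrm i)$, for real $\lambda$, lie on the circle with center $\mathrm i/2$ and radius $1/2$. Thus $\Gamma$ belongs to the compact set
$$\mathcal K=\{\Gamma\in\mathbb C^{6\times6}:\|\Gamma-\tfrac{\mathrm i}2I\|_\infty\le\tfrac12\}.$$
This set is closed under taking block-diagonal parts. Its defining condition is equivalent to $|\Gamma w|^2\le\operatorname{Im}w^*\Gamma w$ for all $w$.

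The matrix $I+r\Gamma K$ is invertible for every $\Gamma\in\mathcal K$. Indeed, suppose $y=-\Gamma w$ with $w=rKy$. Then $w^*\Gamma w=-r\,y^*Ky$ is real, which forces $\Gamma w=0$ and so $y=0$. Integrating (1) gives
$$\operatorname{tr}\arctan(H+K)-\operatorname{tr}\arctan H=\Phi_K(\Gamma):=\int_0^1\operatorname{Im}\operatorname{tr}\big[K(I+r\Gamma K)^{-1}\Gamma\big]\,dr,$$
and $\Phi_K$ is continuous on $\mathcal K$.

Take $K=R\widehat P$, with indices grouped by site, and put $\psi=\Phi_K-\Phi_{-K}$. For any $Z$,
$$F_a(Z+B_t)-F_a(Z-B_t)=b(e_t)\,\psi(\Gamma),\tag{2}$$
where $\Gamma$ is the restriction of $(R(\widehat Z-aI)-\mathrm iI)^{-1}$ to the sites of block $t$. By (1), inserting or deleting one block changes $F_a$ by at most $6R$.

Fix $\rho>0$ with $24R(2+12R)\rho\le\xi^2/2$. By the Weierstrass theorem, on block-diagonal elements of $\mathcal K$ there is a finite approximation
$$\Big|\psi(\Gamma_1\oplus\Gamma_2\oplus\Gamma_3)-\sum_{j}c_j\,m_{j1}(\Gamma_1)\,m_{j2}(\Gamma_2)\,m_{j3}(\Gamma_3)\Big|\le\rho .\tag{3}$$
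Each $m_{js}$ is a monomial in the real and imaginary parts of the entries of a $2\times2$ block, so $|m_{js}|\le1$. Choose a rational $\eta>0$ with $\eta\sum_j|c_j|\le\rho$.

**The hybrids.** Let
$$Y_t=Y+\sum_{\ell\le t}B_\ell-\sum_{\ell>t}B_\ell,\qquad Z_t=Y_t-B_t,\qquad \Delta_t=F_a(Y_t)-F_a(Y_{t-1}).$$
Then $Y_0=Y-C$, $Y_T=Y+C$, $Y_{t-1}=Z_t-B_t$ and $|\Delta_t|\le12R$.

Let $\omega_t$ record the equations and sites of all blocks other than $t$. Condition on a balanced $\omega_t$. This fixes $G=(R(\widehat{Z_t}-aI)-\mathrm iI)^{-1}$. No value of $e_t$ can push a count above $M^4$, so $e_t$ is still uniform. Given $e_t$, its three sites are independent and uniform among the unused sites of three different clouds. Each of these clouds has at least $M^3$ unused sites.

Every row of $G$ has length at most 1. Hence each entry of $\Gamma$ that joins two different sites has mean square at most $M^{-3}$. By uniform continuity of $\psi$, deleting these entries changes the expectation of (2) by $o(1)$.

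Let $G[u]$ be the $2\times2$ diagonal block of $G$ at site $u$. Let $f_{js}(v)$ be the average of $m_{js}(G[u])$ over the unused sites $u\in U_{v,s}$, or 0 if the cloud is empty. By (2) and (3),
$$\Big|\mathbb E[\Delta_t\mid\omega_t]-\sum_jc_j\operatorname{bias}(f_{j1},f_{j2},f_{j3})\Big|\le\rho+o(1).\tag{4}$$

**The algorithm.** Run $\lceil3/\rho\rceil$ independent trials. Each trial samples a uniform $t$ and then $\omega_t$. If $\omega_t$ is balanced, it computes the triples $(f_{j1},f_{j2},f_{j3})$ and tests whether one of them is an $\eta$-solution. All of this is exact rational arithmetic.

If a trial succeeds with probability at least $\rho$, the first alternative holds. Otherwise (4) gives
$$\frac1T\sum_t\mathbb E\Big[\mathbf 1_{\omega_t\text{ balanced}}\,\big|\mathbb E[\Delta_t\mid\omega_t]\big|\Big]\le(2+12R)\rho+o(1).\tag{5}$$

**The second moment.** Let $S_t=F_a(Y_t)-F_a(Y_0)$, so that $S_T^2=\sum_t(2S_{t-1}\Delta_t+\Delta_t^2)$. Let $S'_t$ be the value of $S_{t-1}$ after block $t$ is deleted from both matrices. Then $|S'_t-S_{t-1}|\le12R$, and both quantities have absolute value at most $12RT$. When $\omega_t$ is balanced, it determines $S'_t$. Therefore
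$$\mathbb E[S_{t-1}\Delta_t]\le12RT\;\mathbb E\Big[\mathbf 1_{\omega_t\text{ balanced}}\,\big|\mathbb E[\Delta_t\mid\omega_t]\big|\Big]+(12R)^2\Big(1+\frac TM\Big).$$
Summing over $t$ and using (5),
$$\mathbb E S_T^2\le24R(2+12R)\rho\,T^2+o(T^2)\le\xi^2N^2 .$$
This gives the second alternative. ∎

The third claim passes from the statistics $F_a$ to the norm.

**Claim 8.** *Let $h\le1/2$ be the reciprocal of an integer. There are $\eta>0$ and an efficient algorithm such that, for large $M$ and every rational $Y$, either the algorithm finds an $\eta$-solution with probability at least $9/10$, or*
$$\mathbb E_C\Big|\|Y+C\|^z-\|Y-C\|^z\Big|\le\big(18h+4\varphi(h)\big)(1+\|Y\|)^z .$$

*Proof.* Take $R=16/h^5$ and $\xi=h^4/4$. Run the algorithm of Claim 7 for each of the $h^{-2}$ values $a\in\{h,2h,\dots,1/h\}$, and use the smallest of the resulting $\eta$. We may assume that the second alternative holds for every $a$.

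Let $\sigma_i^\pm$ be the singular values of $Y\pm C$, and let $n^\pm(a)$ count those exceeding $a$. Weyl's inequality gives $|\sigma_i^+-\sigma_i^-|\le2$. The function $\frac12+\frac1\pi\arctan(R(\lambda-a))$ takes values in $[0,1]$, and is within $1/(Rh)$ of $\mathbf 1_{\lambda>a}$ when $|\lambda-a|\ge h$. Summing it over the $2N$ eigenvalues of each of $\widehat{Y+C}$ and $\widehat{Y-C}$ gives
$$n^\pm(a+h)-n^\mp(a-h)\le|F_a(Y+C)-F_a(Y-C)|+\frac{4N}{Rh}.\tag{6}$$

Call $i$ *bad* if $\min(\sigma_i^+,\sigma_i^-)\le1/(2h)$ and $|\sigma_i^+-\sigma_i^-|>3h$. For a bad $i$, some grid point $a$ and some choice of signs satisfy $\sigma_i^\mp\le a-h$ and $\sigma_i^\pm>a+h$. Equivalently, $n^\mp(a-h)<i\le n^\pm(a+h)$. By (6), the expected number of bad indices is at most
$$2h^{-2}\Big(\xi+\frac4{Rh}\Big)N=h^2N.$$
So with probability at least $1-h$ there are at most $hN$ of them.

For every $i$,
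$$|\sigma_i^+-\sigma_i^-|\le3h+2\cdot\mathbf 1_{i\text{ bad}}+4h\sigma_i^- .$$
When at most $hN$ indices are bad, the two norms therefore differ by at most $3h+2\varphi(h)+4h(1+\|Y\|)$. They always differ by at most 2. The expected difference is thus at most $(9h+2\varphi(h))(1+\|Y\|)$. For $z=2$, multiply by $\|Y+C\|+\|Y-C\|\le2(1+\|Y\|)$. ∎

We now combine the claims. Fix a small $h$ and take $\eta$ from Claim 8, decreased if necessary so that $\eta\le h$. Given assignments of bias at least $1-\eta$, form the dataset $D$ of their matrices and run the estimator. Then run the algorithm of Claim 8 on every output matrix.

Suppose that the output $\tilde D$ is a coreset. By Claim 6,
$$\big|\mathbb E_C[\operatorname{cost}_{-C}(\tilde D)-\operatorname{cost}_{C}(\tilde D)]\big|\ge|A_+^z-A_-^z|-\alpha(A_+^z+A_-^z)-2\beta-O(\varphi(h))-o(1).\tag{7}$$

The hypothesis forces $\alpha<1$ and $\beta<2$, so the centers $\pm I$ each cost at most 10 on $\tilde D$. Since $1+\|Y\|\le\|Y-I\|+\|Y+I\|$, we get $\sum_Yw_Y(1+\|Y\|)^z\le40$. If the inequality of Claim 8 held for every output $Y$, the left side of (7) would be $O(h+\varphi(h))$. This is impossible for small enough $h$.

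We therefore find an $\eta$-solution with probability at least $\frac23\cdot\frac9{10}>\frac12$, contradicting Lemma 2. ∎

## 4 Hardness near $p=4$ and in the Operator Norm

Theorem 4 gives no gap at $p=4$, and the operator norm is not regular. The next theorem covers these cases. Together with Corollary 5, it proves Theorem 1(a).

**Theorem 9.** *Assume one-way functions exist. There is an absolute constant $\xi_0>0$ such that, for $p\in[3,5]\cup\{\infty\}$ and $4\alpha+\beta\le\xi_0$, there is no efficient private $(1,\alpha,\beta)$-estimator in the Schatten $p$-norm.*

Here we use that the outputs lie in the unit ball. Write $\xi=4\alpha+\beta$. Let $X_Y$ be the diagonal matrix with entries $\operatorname{sgn}(Y_{uu})$, where $\operatorname{sgn}(0)=1$.

**Proof for $p\in[3,5]$.** As in the Euclidean proof of [GGK+26], auxiliary centers force the outputs to be nearly Boolean. All implied constants are absolute.

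Let $S$ be a uniformly random diagonal sign matrix, and put $\Lambda(Y)=2^{p-1}-\mathbb E_S\|Y-S\|_p^p$.

**Claim 10.** *If $\|Y\|_p\le1$, then $\Lambda(Y)\ge0$ and $\|Y-X_Y\|_p=O(\Lambda(Y)^{1/25})$.*

*Proof.* For positive semidefinite $Q_1,Q_2$ and $r\ge1$, we have $\operatorname{tr}Q_1^r+\operatorname{tr}Q_2^r\le\operatorname{tr}(Q_1+Q_2)^r$ [McC67]. Apply this with $r=p/2$ to the matrices $(Y\pm S)^{\mathsf T}(Y\pm S)$, whose sum is $2(Y^{\mathsf T}Y+I)$. Since $S$ and $-S$ have the same law,
$$\mathbb E_S\|Y-S\|_p^p\le2^{p-1}\,\mathbb E_i\Big(\frac{\sigma_i(Y)^2+1}2\Big)^{p/2}.$$
For $\sigma\ge0$,
$$\frac{\sigma^p+1}2-\Big(\frac{\sigma^2+1}2\Big)^{p/2}=\Omega(|\sigma-1|^p).$$
Indeed, the ratio of the left side to $|\sigma-1|^p$ is positive and continuous for $\sigma\ne1$. It tends to infinity as $\sigma\to1$, and to $\frac12-2^{-p/2}$ as $\sigma\to\infty$, uniformly in $p\in[3,5]$.

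Let $W$ be an orthogonal polar factor of $Y$. The two displays and $\|Y\|_p\le1$ give $\Lambda(Y)=\Omega(\|Y-W\|_p^p)$. Hence $\Lambda(Y)\ge0$, and both $\|Y-W\|_p$ and $\Lambda(W)$ are $O(\Lambda(Y)^{1/5})$.

Let $e^{\mathrm i\phi}$ be a uniformly random eigenvalue of $SW$. The corresponding singular values of $W-S$ and $W+S$ are $2|\sin\frac\phi2|$ and $2|\cos\frac\phi2|$. If $a^2+b^2=1$ with $a,b\ge0$, then
$$1-a^p-b^p\ge a^2(1-a)+b^2(1-b)\ge a^2b^2 .$$
It follows that
$$\Lambda(W)\ge\mathbb E\sin^2\phi=\tfrac12\Big(1-\tfrac1N\mathbb E_S\operatorname{tr}[(SW)^2]\Big)=\tfrac12\big(1-\mathbb E_uW_{uu}^2\big).$$
Thus $\|W-X_W\|_2^2=2-2\,\mathbb E_u|W_{uu}|\le4\Lambda(W)$.

The matrix $X_Y$ is a nearest diagonal sign matrix to $Y$ in $\|\cdot\|_2$. Therefore
$$\|W-X_Y\|_2\le2\|Y-W\|_2+\|W-X_W\|_2=O(\Lambda(Y)^{1/10}).$$
Finally, $\|W-X_Y\|_\infty\le2$ gives $\|W-X_Y\|_p^p\le2^{p-2}\|W-X_Y\|_2^2$. The triangle inequality finishes the proof. ∎

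Next we replace parities by constraints on pairs. Introduce a variable $(v,s)$ for each $v\in V$ and $s\in[3]$, one variable $x_0$, and one variable $y_e$ per equation. For an equation $e$, write $x_s$ for the value of $(v_s,s)$. All sign assignments satisfy
$$Q_e:=(x_1+x_2+x_3-bx_0-2y_e)^2\ge2(1-bx_0x_1x_2x_3),$$
with equality for the better choice of $y_e$.

Expanding the square writes $(8-Q_e)/28$ as an average of 14 terms $b'g(w)g(w')$, with repetitions. Here $g$ is the assignment, $w\ne w'$ are variables, and $b'=\pm1$. Let $\operatorname{val}(g)$ be the average of all $14M$ terms. By multilinearity, every $[-1,1]$-valued $g$ satisfies
$$\operatorname{val}(g)\le\frac{3+|\operatorname{bias}(f_1,f_2,f_3)|}{14},\qquad\text{where } f_s(v)=g(v,s).\tag{8}$$

Take $\eta=1/4$. Extend each record $x$ by giving $(v,s)$ the value $x_v$, setting $x_0=1$, and choosing each $y_e$ optimally. If $\operatorname{bias}(x)\ge3/4$, the extension has value at least $15/56$.

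Create one site for each occurrence of a variable in a term, so that $N=28M$. The sites of a variable form its cloud, and a record becomes the diagonal matrix of its values. To sample a center $C$, permute each cloud uniformly and independently. Then place $\left(\begin{smallmatrix}0&1\\b'&0\end{smallmatrix}\right)$ on the two sites $u,u'$ of each term.

Let $X$ be any diagonal sign matrix. A block of $X-C$ has singular values $(2,0)$ if $b'X_{uu}X_{u'u'}=1$, and $(\sqrt2,\sqrt2)$ otherwise. If $r$ is the average of these products, then
$$\|X-C\|_p^z=J(r):=\Big(\frac{1+r}2\,2^{p-1}+\frac{1-r}2\,2^{p/2}\Big)^{z/p}.$$
The function $J$ is concave, and $J'=\Omega(1)$ on $[-1,1]$. Every record has cost at least $J(15/56)$.

For each output $Y$, the decoder averages $X_Y$ over clouds (using 0 for an empty cloud) and tests the resulting triple. If that triple is not a $\frac14$-solution, then (8) and Jensen's inequality give $\mathbb E_C\|X_Y-C\|_p^z\le J(13/56)$.

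Suppose that $\tilde D$ is a coreset. Every record satisfies $\mathbb E_S\|X-S\|_p^z=2^{(p-1)z/p}-o(1)$. By Jensen's inequality,
$$\mathbb E_{Y\sim\tilde D}\big(2^{p-1}-\Lambda(Y)\big)^{z/p}\ge2^{(p-1)z/p}-\xi-o(1).$$
By concavity, $\mathbb E_Y\Lambda(Y)=O(\xi)+o(1)$. Claim 10 then gives $\mathbb E_Y\|Y-X_Y\|_p=O(\xi^{1/25})+o(1)$. If the decoder failed on every $Y$, we would have
$$J(15/56)-\xi\le\mathbb E_C\operatorname{cost}_C(\tilde D)\le J(13/56)+O(\xi^{1/25})+o(1).$$
This is false when $\xi$ is below an absolute constant. So the decoder succeeds with probability at least $2/3$, contradicting Lemma 2. ∎

**Proof for $p=\infty$.** Take $\eta=1/100$. Give each pair $(v,s)$ a cloud of $M$ sites, and encode the records diagonally as before.

To sample $C$, choose a uniform equation, a uniform pattern $a\in\{\pm1\}^3$ that violates it, and a uniform site $u_s$ in each of its three clouds. Put $a_s$ in position $(u_s,u_s)$ and zero elsewhere.

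For a record, $\|X-C\|_\infty=2$ unless its three values equal $a$. That event has probability at most $\eta/8$, and the distance is then 1. So $\mathbb E_C\operatorname{cost}_C(D)\ge2^z-3\eta/8$.

Let $\|Y\|_\infty\le1$, and suppose that the cloud averages of $X_Y$ are not an $\eta$-solution. Then $X_Y$ agrees with $a$ on all three sites with probability at least $(1-\eta)/8$. The entries of $Y$ joining distinct chosen sites have mean square at most $1/M$, so they are $o(1)$ with probability $1-o(1)$.

Suppose both events occur. Split a unit vector as $w=w_1+w_2$, where $w_1$ is its restriction to the three sites. Then $\langle Yw_1,Cw_1\rangle\ge-o(1)$, and so
$$|(Y-C)w|^2\le1+|w_1|^2+2|w_1||w_2|+o(1)\le3+o(1).$$
The distance is at most 2 in all cases, and $2^z-3^{z/2}\ge1/4$. Hence
$$\mathbb E_C\|Y-C\|_\infty^z\le2^z-(1-\eta)/32+o(1).$$
For large $M$, this is more than $1/40$ below the cost of $D$. So a coreset with $\xi\le1/40$ yields an $\eta$-solution, contradicting Lemma 2. ∎

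## 5 A Matching Algorithm

We prove Theorem 1(b), describing the algorithm in real arithmetic. We may assume $p\in[4/3,4]$, since otherwise $33\theta_p>4$ and any output will do.

Given a singular value decomposition $X=U\Sigma V^{\mathsf T}$, let $X^{[w]}=U\Sigma^wV^{\mathsf T}$, with $0^w=0$. The Mazur map $X\mapsto X^{[p/2]}$ is a bijection from the unit ball of $\|\cdot\|_p$ to that of $\|\cdot\|_2$.

**Lemma 11.** *If $p\in[4/3,4]$ and $\|X\|_p,\|C\|_p\le1$, then*
$$\Big|\|X-C\|_p-\|X^{[p/2]}-C^{[p/2]}\|_2\Big|\le4\theta_p .$$

*Proof.* Let $q,r\in[4/3,4]$, let $q'$ be conjugate to $q$, and let $X,C$ lie in the unit ball of $\|\cdot\|_q$. Choose $Z$ with $\|Z\|_{q'}\le1$ and $\frac1N\operatorname{tr}Z^{\mathsf T}(X-C)=\|X-C\|_q$. The function
$$f(w)=\tfrac1N\operatorname{tr}\Big[\big(Z^{[q'(1-w)]}\big)^{\mathsf T}\big(X^{[qw]}-C^{[qw]}\big)\Big]$$
is entire. Hölder's inequality gives $|f|\le2$ on the strip $0<\operatorname{Re}w<1$, so Cauchy's estimate gives $|f'|\le8$ on $[1/4,3/4]$. Therefore
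$$\|X-C\|_q=f(1/q)\le|f(1/r)|+8\big|\tfrac1q-\tfrac1r\big|\le\|X^{[q/r]}-C^{[q/r]}\|_r+8\big|\tfrac1q-\tfrac1r\big| .$$
Apply this with $(q,r)=(p,2)$, and then to the images with $(q,r)=(2,p)$. ∎

**Lemma 12.** *For fixed $k$ and $\gamma,\varepsilon>0$, there is an efficient $\varepsilon$-DP $(k,0,\gamma)$-estimator for the Euclidean unit ball of $\mathbb R^d$.*

*Proof.* Assume $\gamma\le1$, and choose $m$ with $(32k/m)^{1/4}\le\gamma/2$. Suppose first that $d>2m$.

Release $\Sigma=\mathbb E_{x\sim D}\,xx^{\mathsf T}$ with symmetric Laplace noise, using budget $\varepsilon/2$. For $n\ge\operatorname{poly}(d)$, the error in operator norm is at most $1/m$ with probability $0.9$. Let $W$ be the span of the top $m$ eigenvectors of the estimate. Since $\operatorname{tr}\Sigma\le1$, every unit vector $c\perp W$ has $c^{\mathsf T}\Sigma c\le3/m$.

Fix orthonormal vectors $g_1,\dots,g_m\perp W$. Replace $x=x^W+x^\perp$ by $x^*=x^W+|x^\perp|g_j$, where $j$ is uniform in $[m]$. For every center $c$,
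$$|x-c|^2-|x^*-c|^2=2\langle c^\perp,x^*-x\rangle,$$
which has mean square at most $32/m$. Its largest absolute value over $k$ centers thus has mean at most $\sqrt{32k/m}$. So every cost changes by at most $\gamma/2$; for $z=1$, use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. If $d\le2m$, take $W=\mathbb R^d$ and $x^*=x$ instead.

The law of $x^*$ depends only on $(x^W,|x^\perp|)$, which lies in a unit ball of dimension at most $2m+1$. Round this vector to a $\gamma/16$-net of that ball, which changes costs by at most $\gamma/4$. The net has constant size. Release its histogram with Laplace noise and budget $\varepsilon/2$, and round the counts to integers in $[0,n]$. For each unit of count, output the $m$ corresponding points. For large $n$, the noise changes costs by at most $\gamma/4$ with probability $0.9$. ∎

**Proof of Theorem 1(b).** Apply the Mazur map to each record, run Lemma 12 with $\gamma=\theta_p$, and map the output back. By Lemma 11, mapping a dataset together with a tuple of centers changes the cost by at most $16\theta_p$. We incur this change once for the input and once for the output, so the total error is at most $33\theta_p$. ∎

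## 6 Conclusion and Open Questions

Assuming one-way functions, the Frobenius norm is the only Schatten norm in which efficient private coresets for fixed $k$ can have arbitrarily small constant error. Elsewhere the best error is proportional to $|1-2/p|$.

Several questions remain. We have not optimized constants, and the exact threshold in the trace norm is open. Our bounds match for the sum $\alpha+\beta$, but we give no upper bound on $\alpha$ when $\beta$ must vanish. Finally, Theorem 4 is silent when $A_+=A_-$. Is every regular norm other than the Frobenius norm hard?

## Appendix A. Hardness of Privately Solving Parity Systems

We prove Lemma 2 by combining a game in the style of Feige and Kilian [FK00], Håstad's test [Hås01], and the forgery argument of [DNR+09, UV20]. We give the details because each step must have an efficient decoder.

### A.1 Background

We use two published results.

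**Signatures** [Rom90]. If one-way functions exist, there is a signature scheme that is existentially unforgeable under chosen-message attack.

**PCPs under Levin reductions** ([ALM+98]; see [UV20] and [GGK+26, Appendix A]). There are a constant $\gamma>0$ and a polynomial-time map from circuits to 3-CNF formulas with two properties. Any satisfying input of the circuit can be efficiently encoded as a satisfying assignment. Any assignment that violates less than a $\gamma$ fraction of the clauses can be efficiently decoded to a satisfying input.

### A.2 The Construction and Hardness Argument

**A two-prover game.** Fix such a formula and constants $m,t$. The first prover receives an $m\times t$ array $c$ of independent uniform clauses. For each clause it returns one of the seven satisfying settings of the three positions. Let $\mathcal L$ be its set of answers.

In each row $i$, the verifier picks a uniform column $j_i$ and a uniform position of $c_{ij_i}$. Let $v_i$ be the variable there, and let $a_i$ be the value the first prover gave it at that position. Put $q_i=(j_i,v_i)$. The second prover receives $q=(q_1,\dots,q_m)$, and the provers win if it outputs $a=(a_1,\dots,a_m)$.

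**Claim 13.** *For every $s>0$ there are $m,t$ such that, from strategies that win with probability at least $s$, one can efficiently compute an assignment violating less than a $\gamma$ fraction of the clauses.*

*Proof.* Let $h_i=(q_1,a_1,\dots,q_i,a_i)$. For each $i$, each value $h$ of $h_{i-1}$, and each $j$, define an assignment $x^{h,j}$. It gives $v$ the likelier value of $a_i$ conditioned on $h$ and $q_i=(j,v)$. Conditional laws on null events are fixed arbitrarily. There are polynomially many such assignments, and they can be computed by enumeration. Suppose that each violates at least a $\gamma$ fraction of the clauses.

Row $i$ is independent of $q_1,\dots,q_{i-1}$, so its mutual information with $h_{i-1}$ is at most $m$. Its clauses are independent, so the average information per clause is at most $m/t$. Consider the column, clause and position chosen in row $i$, and let $d(h)$ be the total variation distance between their law given $h$ and their unconditional law. Pinsker's inequality gives
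$$\mathbb E\,d(h_{i-1})\le\zeta:=\sqrt{m/t}.$$

Call $h$ *typical* if $d(h)\le\gamma/12$. Given a typical $h$, the assignment $x^{h,j_i}$ violates $c_{ij_i}$ with probability at least $11\gamma/12$. In that case it disagrees with the first prover in at least one of the three positions. Hence $a_i\ne x^{h,j_i}(v_i)$ with probability at least $\gamma/4$.

Let $\pi_i$ be the conditional probability of the realized $a_i$ given $h_{i-1}$ and $q_i$. We have shown that $\mathbb E[\pi_i\mid h_{i-1}]\le1-\gamma/4$ for typical $h_{i-1}$. Put $\lambda=(1-\gamma/4)^{m/2}$. By successive conditioning, $\prod_i\pi_i\mathbf 1_{h_{i-1}\text{ typical}}$ has mean at most $\lambda^2$. Markov's inequality gives
$$\Pr\Big[\prod_i\pi_i>\lambda\Big]\le\lambda+12m\zeta/\gamma .$$

Now modify the process by drawing each $q_i$ independently of the history, while keeping the conditional law of $a_i$. This changes the law of $(q,a)$ by at most $m\zeta$ in total variation. In the modified process, $\Pr[a\mid q]=\prod_i\pi_i$. So the event that the second prover is correct and $\prod_i\pi_i\le\lambda$ has probability at most $\lambda$.

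The provers therefore win with probability at most $2\lambda+m\zeta(1+12/\gamma)$. This is less than $s$ if we choose $m$, and then $t$, large enough. ∎

**The parity system.** Decreasing $\eta$ only makes the task in Lemma 2 easier, so assume that $1/\eta\ge2$ is an integer. Use the game with $s=\eta^3$.

For each question $c$, create one variable per antipodal pair in $\{\pm1\}^{\mathcal L}$. For each question $q$, do the same for $\{\pm1\}^{\{0,1\}^m}$. A vector $f\in[-1,1]^V$ then specifies odd functions $f^c$ and $f^q$.

A round of the game determines $c$, $q$, and a map $\tau:\mathcal L\to\{0,1\}^m$ sending the first prover's answer to $a$. Sample a round, uniform sign vectors $w$ and $y$, and a vector $\mu\in\{\pm1\}^{\mathcal L}$ with independent coordinates of mean $1-\eta$. Write the equation
$$f^q(w)\,f^c(y)\,f^c\big(y\cdot(w\circ\tau)\cdot\mu\big)=1 ,$$
absorbing the signs from the antipodal pairs into $b$. Listing all outcomes with multiplicity gives a system of polynomial size. A satisfying assignment of the formula gives honest answers, and their coordinate functions form an assignment of bias $1-\eta$.

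Conversely, let $(f_1,f_2,f_3)$ be an $\eta$-solution. Let $\tau_\oplus(S)$ be the set of points with an odd number of preimages in $S$. Fourier expansion gives
$$\operatorname{bias}(f_1,f_2,f_3)=\mathbb E\sum_{|S|\text{ odd}}\widehat{f_1^q}(\tau_\oplus(S))\,\widehat{f_2^c}(S)\,\widehat{f_3^c}(S)\,(1-\eta)^{|S|}.$$
By Cauchy–Schwarz, Parseval, and $(1-\eta)^{2|S|}\le1/(2\eta|S|)$,
$$\mathbb E\sum_{|S|\text{ odd}}\frac{\widehat{f_1^q}(\tau_\oplus(S))^2\;\widehat{f_2^c}(S)^2}{|S|}\ge2\eta^3 .$$

Let the first prover pick $S$ with probability $\widehat{f_2^c}(S)^2$ and answer with a uniform element of $S$. Let the second prover do the same with $f_1^q$. With any remaining probability they answer arbitrarily. By the last display, they win with probability at least $2\eta^3$.

A sampled pair of strategy tables thus has value at least $\eta^3$ with probability at least $\eta^3$. Repeating a constant number of times, and applying Claim 13 and the PCP decoder, we recover a satisfying input of the circuit with probability at least $1/2$.

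**Proof of Lemma 2.** Generate signature keys with security parameter $\kappa$. Apply the construction to the circuit that accepts a $\kappa$-bit message together with a valid signature. Repeat the list of equations so that $\kappa\le M\le\operatorname{poly}(\kappa)$. For $i\in[n]$, let record $i$ encode the message $i$ and a signature on it.

An algorithm as in the lemma, followed by decoding, produces a valid signed message with probability at least $1/4$. By unforgeability, the probability that it produces one outside $[n]$ is negligible. So, for a uniform $i\in[n]$, it signs $i$ with probability at least $1/\operatorname{poly}(\kappa)$.

Now replace record $i$ by the all-ones assignment. By privacy, the procedure still signs $i$ with probability at least $e^{-\varepsilon}(1/\operatorname{poly}(\kappa)-\delta)$, which is not negligible. The modified dataset can be built without requesting a signature on $i$. This contradicts unforgeability. ∎
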